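# Exact Constraints for Streaming Least Squares: Their Price and Their Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least squares hyperplane passes through the mean of the data. Constrained Stochastic Gradient Descent uses this fact to hold, in $O(d)$ memory, one equation that the unknown solution satisfies exactly. We ask which other equations a one-pass algorithm can hold, and what they cost. Any $k$ independent equations, linear or not and chosen freely by the algorithm, require $N_k=k(d+1)-\binom k2$ real registers, and weighted means attain this number. For linear equations with accuracy $\epsilon$, the price for arbitrary randomized algorithms is $N_k(\log_2(1/\epsilon)\pm O(\log n))$ bits, already on $n$ independent Gaussian samples. With at most $d^2/8$ registers, every linear equation that can be held follows from a few weighted means, whose weight functions are fixed by the first $d+1$ samples. In regression with an intercept, the mean point gives the unique cheapest constraint. Among smooth strongly curved losses of the residual, only the square admits an exact equation in linear memory.

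**Categories and Subject Descriptors:** G.1.6 [Optimization]: Least squares methods; F.2.1 [Analysis of Algorithms]: Computations on matrices

**General Terms:** Algorithms, Theory

**Keywords:** Streaming least squares, exact constraints, memory lower bounds

## 1. INTRODUCTION

A stream of samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ defines the least squares solution

$$\hat w=\arg\min_w\sum_{i=1}^n\tfrac12(y_i-w^Tx_i)^2=H^{-1}b,\qquad H=\sum_i x_ix_i^T,\quad b=\sum_i y_ix_i. \tag{1}$$

Storing $H$ and $b$ takes $d(d+3)/2$ numbers. Mu, Ding, Zhou and Tao [11] observed that much less memory gives exact partial information. If the model has an intercept, then $\hat w^T\bar x=\bar y$. Their Constrained Stochastic Gradient Descent (CSGD) projects each iterate onto this hyperplane. It is natural to look for further identities of this kind, since each would remove another dimension from the search. Confining iterates to a subspace of exactly satisfied equations is also useful in randomized linear solvers [8, 9].

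Known memory lower bounds concern a prescribed output. Clarkson and Woodruff [4] proved that approximate regression needs $\Omega(d^2\log(nd))$ bits when the stream updates single entries. Dagan, Kur and Shamir [5] proved an $\Omega(d^2)$ bound for samples arriving in random order. Memory–sample tradeoffs for noiseless Gaussian regression appear in [14, 12]. For algebraic protocols, Luo and Tsitsiklis [10] proved a quadratic bound for one entry of the inverse of a sum of two matrices.

These results do not apply when the algorithm chooses what to say about $\hat w$, and the mean point shows that their conclusion then fails. Counting possible outputs does not settle the question either, since $k$ coordinates of $\hat w$ are described by only $k$ numbers.

In this paper we determine the cost of $k$ freely chosen equations and describe the equations that are cheap. Put

$$N_k=k(d+1)-\binom k2,\qquad 1\le k\le d .$$

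Our results are as follows.

- Holding $k$ linear equations to accuracy $\epsilon$ costs $N_k(\log_2(1/\epsilon)\pm O(\log n))$ bits (Theorem 4.1). This is a high-precision bound, informative once $\epsilon$ is below a fixed power of $1/n$. It gives the leading constant for every $k$, including the full problem $k=d$.
- Holding $k$ exact equations, possibly nonlinear, costs exactly $N_k$ real registers. With $m\le d^2/8$ registers, all equations held follow, to first order, from $O(m/d)$ weighted means (Theorem 4.4). The constraint of [11] is the unique cheapest one (Corollary 4.5).
- For a polynomial loss of degree $p$, the price is exactly $\binom{d+p}{p}-\binom{d-k+p}{p}$ registers. For other smooth losses with positive curvature, and for logistic regression, one equation needs memory that grows linearly with the stream (Section 5.2).

Several methods come from earlier work. Differentiating along the fibers of a message map goes back to Abelson [1]. Letting the receiver choose which linear fact to report resembles the Hidden Matching problem [3]. Differentiating a varying kernel vector is a standard device for matrix spaces of bounded rank [2]. Section 5.2 is in the spirit of the classical characterization of families with finite-dimensional sufficient statistics [7]. We do not use the regret analysis of [11].

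**Notations.** A *flat* is an affine subspace. We write $a\odot u=\frac12(au^T+ua^T)$, so that

$$\|a\|\|u\|/\sqrt2\le\|a\odot u\|_F\le\|a\|\|u\|.$$

The space $\mathcal Q=\mathrm{Sym}_d\times\mathbb R^d$ carries the Frobenius and Euclidean inner products and has dimension $N_d$. Define

$$\phi(a,u)=(a\odot u,\ a)\in\mathcal Q,\qquad\text{so that}\qquad\langle\phi(a,u),(P,c)\rangle=a^T(Pu+c). \tag{2}$$

Features are unrestricted unless we mention an *intercept*, which means that the first feature equals $1$.

## 2. CONSTRAINTS FROM WEIGHTED MEANS

### 2.1 The algorithm

Each $s\in\mathbb R^d$ gives a valid equation $s^T(Hw-b)=0$, that is,

$$w^T\sum_i(s^Tx_i)\,x_i=\sum_i(s^Tx_i)\,y_i. \tag{3}$$

When the weights $s^Tx_i$ have nonzero sum, (3) says that the regression hyperplane passes through the corresponding weighted mean. We call (3) the *weighted mean constraint* with *instrument* $s$. With an intercept, $s=e_1$ gives the constraint of [11].

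**Algorithm 1** ($k$ weighted means)

1. Set $H_{aj}=0$ and $b_a=0$ for $1\le a\le k$ and $a\le j\le d$.
2. For each sample $(x,y)$, add $x^{(a)}x^{(j)}$ to $H_{aj}$ and $x^{(a)}y$ to $b_a$.
3. Fill in the first $k$ rows of $H$ by symmetry. Output $\{w:(Hw-b)_a=0\text{ for }a\le k\}$.

### 2.2 Two models of memory

In both models the next state depends only on the current state, the new sample and the time. The output depends only on the final state. Bit algorithms may also consult a free random seed.

A *bit algorithm* has at most $2^M$ states and arbitrary measurable updates. It *holds $k$ linear equations to accuracy $\epsilon$* if it outputs a flat of codimension $k$ within distance $\epsilon$ of $\hat w$. We test it on the *Gaussian stream*, whose samples are independent $N(0,I_{d+1})$ vectors. Any fixed true coefficient gives the same problem after a translation.

A *register algorithm* has its state in $\mathbb R^m$. Let $\Phi_t$ map the first $t$ samples to the state. We assume that $\Phi_t$ is $C^1$ on a dense open set. This covers updates made of a bounded number of arithmetic operations, roots and comparisons, and it excludes packing digits into one register. A prefix is *regular* if $\Phi_t$ is $C^1$ and of constant rank near it. Regular prefixes form a dense open set.

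Let $\Omega$ be a nonempty open set of streams with $H\succ0$. The algorithm *holds $k$ equations on $\Omega$* if, for each stream in $\Omega$, its output $\mathcal V\subset\mathbb R^d$ contains $\hat w$ and is a $C^1$ submanifold of codimension $k$ near $\hat w$.

**Proposition 2.1.** (Cost of weighted means) *Algorithm 1 holds $k$ linear equations with $N_k$ registers, or $N_k-1$ with an intercept. For $n\ge2d+4$ and $0<\epsilon<1$, a rounded version has accuracy $\epsilon$ on the Gaussian stream with probability at least $0.99$, using $N_k(\log_2(1/\epsilon)+O(\log n))$ bits.*

PROOF. The rows of $H\succ0$ are independent. With an intercept, $H_{11}$ equals the time and need not be stored.

For the second claim put $B=200n^2$. Since $\mathbb E\operatorname{tr}H^{-1}=d/(n-d-1)$, Markov's inequality shows that with probability at least $0.99$,

$$\sum_i(\|x_i\|^2+y_i^2)\le B\qquad\text{and}\qquad\operatorname{tr}H^{-1}\le B.$$

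Then $\|\hat w\|\le B$, and the first $k$ rows of $H$ have smallest singular value at least $1/B$.

Round each increment to a multiple of $\gamma=\epsilon/(4B^3)$. The stored matrix and vector each have error at most $B\gamma$ in norm. The stored system therefore has smallest singular value at least $1/(2B)$, and its residual at $\hat w$ is at most $2B^2\gamma$. Its solution flat is within $4B^3\gamma=\epsilon$ of $\hat w$. All running sums lie in $[-2B,2B]$, which gives the bit count. □

## 3. A ONE-STEP DISTANCE INEQUALITY

The rest of a stream can move the solution to many places. An algorithm must be ready to supply equations at each of them. By (2), these equations correspond to vectors $\phi(a,u)$, and we now measure how independent such vectors are.

For a subspace $U\subset\mathbb R^d$ and a point $u_0$, let $\Pi$ be the orthogonal projection onto $U^\perp$. Define the linear map

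$$\pi_{U,u_0}(A,a)=\Pi(A-a\odot u_0)\Pi .$$

It satisfies

$$\pi_{U,u_0}\phi(a,u)=\Pi a\odot\Pi(u-u_0). \tag{4}$$

**Lemma 3.1.** (One-step inequality) *Let $\|u_0\|\le\Lambda$ with $\Lambda\ge1$, and let $j\ge1$. Put $U=\operatorname{span}\{u_i-u_0:i<j\}$ and $F=\operatorname{span}\{\phi(a',u_i):a'\in\mathbb R^d,\ i<j\}$. Then for all $a$ and $u$,*

$$\operatorname{dist}(\phi(a,u),F)\ge\frac{\operatorname{dist}(a,U)\,\operatorname{dist}(u-u_0,U)}{2\Lambda}.$$

PROOF. By (4), $\pi_{U,u_0}$ vanishes on $F$. Its operator norm is at most $\sqrt2\Lambda$. It maps $\phi(a,u)$ to a matrix of norm at least $\|\Pi a\|\|\Pi(u-u_0)\|/\sqrt2$. □

We apply this inequality $d$ times. Put $k_0=k$ and $k_j=\min(k,d-j+1)$ for $1\le j\le d$. Then

$$\sum_{j=0}^dk_j=N_k\ge d+1 .$$

**Theorem 3.2.** (Volume bound) *Let $(u_j,S_j)$, $0\le j\le d$, be independent random pairs, where $S_j\subset\mathbb R^d$ is a subspace of dimension $k_j$ that may depend on $u_j$. Suppose that $\|u_j\|\le\Lambda$, where $\Lambda\ge1$, and that $e^Tu_j$ has density at most $\Lambda$ for every unit vector $e$.*

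*Let $\mathcal G$ be the Gram matrix of the $N_k$ vectors $\phi(a,u_j)$, with $a$ running through an orthonormal basis of $S_j$. With probability at least $1/2$,*

$$\det\mathcal G\ge\eta^{2N_k},\qquad\eta=\frac1{64\Lambda^4d^5}.$$

PROOF. We use leave-one-out distances, as in [13]. Put $v_i=u_i-u_0$, $U_j=\operatorname{span}\{v_i:1\le i<j\}$ and $\xi=1/(4\Lambda d^2)$. Consider the conditions

$$\operatorname{dist}(v_j,U_j)\ge\xi\qquad(1\le j\le d),$$

$$\operatorname{dist}\big(v_i,\ S_j+\operatorname{span}\{v_l:1\le l<j,\ l\ne i\}\big)\ge\xi\qquad(1\le i<j\le d).$$

Each subspace here is proper; in the second line this is because $k_j+j-2\le d-1$. The subspace and $u_0$ are jointly independent of the point $u_j$ or $u_i$ being tested. Each condition therefore fails with probability at most $2\Lambda\xi$. There are at most $d^2$ conditions, so all hold with probability at least $1/2$. Assume that they do.

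Take $j\ge1$ and a unit vector $a\in S_j$. Write $a=\sum_{1\le i<j}c_iv_i+a^\perp$ with $a^\perp\perp U_j$. The second line gives $\|a^\perp\|\ge|c_i|\xi$ for every $i$. Hence

$$1\le2\Lambda\sum_i|c_i|+\|a^\perp\|\le\frac{2\Lambda d}{\xi}\|a^\perp\| .$$

By Lemma 3.1, the distance from $\phi(a,u_j)$ to the span of the earlier blocks is at least $\xi^2/(4\Lambda^2d)=\eta$. For block $0$ we have $\|\phi(a,u_0)\|\ge\|a\|$. Thus every block, after projection orthogonally to its predecessors, has all singular values at least $\eta$. Block Gram–Schmidt gives the determinant bound. □

## 4. MEMORY ANALYSIS

### 4.1 Bits

**Theorem 4.1.** (Price in bits) *Let $n\ge2d+4$. Suppose that a bit algorithm holds $k$ linear equations to accuracy $\epsilon$ on the Gaussian stream with probability at least $\delta$. Then, for an absolute constant $C$,*

$$M\ge N_k\Big(\log_2\frac1\epsilon-C\log_2\frac n\delta\Big).$$

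PROOF. Split the stream into halves of lengths $n_1,n_2\ge d+2$, with statistics $(H_1,b_1)$ and $(H_2,u)$. Then

$$\hat w=Pu+c,\qquad P=(H_1+H_2)^{-1},\quad c=Pb_1 .$$

Once the features of the second half are fixed, $\theta=(P,c)$ depends only on the first half, and $\hat w$ is linear in $\theta$.

*Step 1: fix the second design.* Put $B=12n^2/\delta$. Call the data *typical* if the six quantities

$$\operatorname{tr}H_1,\quad\operatorname{tr}H_1^{-1},\quad\operatorname{tr}H_2,\quad\operatorname{tr}H_2^{-1},\quad\|b_1\|^2,\quad\|u\|^2$$

are at most $B$. Each has mean at most $n^2$, so the data are typical with probability at least $1-\delta/2$.

Call a run *successful* if the data are typical and the output has accuracy $\epsilon$. Fix the seed and the features of the second half so that the conditional probability of success is at least $\delta/2$. The remaining randomness consists of the first half and an independent label vector $\mathbf y$ for the second half. We have $u\sim N(0,H_2)$ with $H_2\succeq I/B$.

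*Step 2: compare $\theta$ with a Gaussian.* The matrix $H_1$ is Wishart, and $b_1$ given $H_1$ is $N(0,H_1)$. Substitute $H_1=P^{-1}-H_2$ and $b_1=P^{-1}c$, whose Jacobian is $(\det P)^{-(d+2)}$. The density $f$ of $\theta$ satisfies

$$\log f=\text{const}+\tfrac{n_1-d-2}{2}\log\det H_1-\tfrac12\operatorname{tr}H_1-\tfrac12b_1^TH_1^{-1}b_1-(d+2)\log\det P .$$

Let $\mathcal T$ be the set of $\theta$ for which $H_1$ and $b_1$ are typical. Within distance $B^{-3}/16$ of $\mathcal T$ we have $H_1\succeq I/(2B)$. There the norms of $P^{\pm1}$, $H_1^{\pm1}$, $b_1$ and $c$ are bounded by a fixed power of $B$, and hence so is $\|\nabla\log f\|$. Consequently, for an absolute constant $C_1$,

$$f(\theta+\zeta)\ge f(\theta)/2\qquad\text{for }\theta\in\mathcal T,\ \|\zeta\|\le B^{-C_1}.$$

Let $\Gamma$ be an independent standard Gaussian vector in $\mathcal Q$, and put $\nu=B^{-C_1}/(2d)$. Since $\Pr(\|\Gamma\|\le2d)\ge1/2$, the density of $\theta+\nu\Gamma$ is at least $f/4$ on $\mathcal T$. For every measurable $E\subset\mathcal Q$, therefore,

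$$\Pr(\theta\in E\cap\mathcal T)\le4\sup_{\theta_0}\Pr(\theta_0+\nu\Gamma\in E). \tag{5}$$

*Step 3: run $d+1$ continuations.* Draw independent label vectors $\mathbf y_0,\dots,\mathbf y_d$, with statistics $u_0,\dots,u_d$. For a state $\sigma$ at the midpoint, let $\tau(\sigma,\mathbf y_j)$ be the resulting output. Choose measurably $k_j$ orthonormal normal vectors of this flat. Let $S_j$ be their span, and let $\mathcal G_\sigma$ be the Gram matrix of Theorem 3.2. Take $\Lambda=B^2$ in the definition of $\eta$.

Let $\mathcal B$ be the event that all $d+1$ runs succeed and that $\det\mathcal G_\sigma\ge\eta^{2N_k}$ for the actual midpoint state.

With probability at least $\delta/4$, the first half has conditional success probability at least $\delta/4$. Fix such a first half. Given that all runs succeed, the pairs $(u_j,S_j)$ remain independent. Each $u_j$ then has norm at most $\sqrt B$ and one-dimensional marginal densities at most $4\sqrt B/\delta\le\Lambda$. Theorem 3.2 gives

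$$\Pr(\mathcal B)\ge\tfrac12(\delta/4)^{d+2}. \tag{6}$$

*Step 4: count states.* Fix the label vectors, and fix a state $\sigma$ with $\det\mathcal G_\sigma\ge\eta^{2N_k}$. Let $E_\sigma$ be the set of $(P,c)$ such that $Pu_j+c$ is within $\epsilon$ of $\tau(\sigma,\mathbf y_j)$ for every $j$.

By (2), membership in $E_\sigma$ confines each of the $N_k$ functionals $\langle\phi(a,u_j),\cdot\rangle$ to an interval of length $2\epsilon$. Evaluated at $\theta_0+\nu\Gamma$, these functionals are jointly Gaussian with covariance $\nu^2\mathcal G_\sigma$. Thus

$$\Pr(\theta_0+\nu\Gamma\in E_\sigma)\le\big(\epsilon/(\nu\eta)\big)^{N_k}.$$

The variable $\theta$ is independent of the label vectors. By (5) and a union bound over the states,

$$\Pr(\mathcal B)\le4\cdot2^M\big(\epsilon/(\nu\eta)\big)^{N_k}. \tag{7}$$

Compare (6) and (7). We have $d+2\le2N_k$, and $1/(\nu\eta)$ is at most a fixed power of $n/\delta$. The theorem follows. □

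Together with Proposition 2.1, this determines the memory up to $O(\log n)$ bits per stored number. The samples are independent, so random order does not help.

### 4.2 Registers

We next describe the equations themselves. The first lemma applies to any smooth loss whose total Hessian $\mathcal H$ at $\hat w$ is positive definite. Write $f_Z(w)$ for the loss of a prefix $Z$, and $\dot f$ for its derivative with respect to $Z$ in a direction $\dot Z$.

**Lemma 4.2.** (Forgotten directions) *Let a stream in $\Omega$ have a regular prefix $Z$ of length $t$. Let $\mathcal N$ be the normal space of the output at $\hat w$. Then*

$$s^T\nabla\dot f(\hat w)=0\qquad\text{for all }s\in\mathcal H^{-1}\mathcal N\text{ and }\dot Z\in\ker d\Phi_t(Z).$$

PROOF. By the constant rank theorem, $\dot Z$ is tangent to a curve of prefixes that all give the same state. Keep the continuation fixed. The output is constant along the curve, so the velocity of $\hat w$ is orthogonal to $\mathcal N$. Implicit differentiation shows that this velocity is $-\mathcal H^{-1}\nabla\dot f(\hat w)$. □

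For a subspace $L\subset\mathcal Q$, define

$$S(w)=\{s\in\mathbb R^d:\phi(s,w)\in L\}.$$

This is the kernel of a matrix that depends affinely on $w$. Its dimension takes its minimum value $\kappa$ on a set $\mathcal O$ whose complement is a proper algebraic set. For $w\in\mathcal O$, every $s\in S(w)$ extends to a smooth local section of $S(\cdot)$. Let $R$ be the span of all $S(w)$ with $w\in\mathcal O$, and put $r=\dim R$.

**Lemma 4.3.** (Few instruments) *If $\kappa\ge1$, then $\dim L\ge N_\kappa$. If also $\dim L\le d^2/8$, then*

$$r<d/4\qquad\text{and}\qquad N_r-r(r-1)\le\dim L .$$

PROOF. For the first claim, apply Theorem 3.2 with $k=\kappa$, with the $u_j$ uniform in a small ball in $\mathcal O$, and with $S_j\subset S(u_j)$. This produces $N_\kappa$ independent vectors in $L$.

For the second claim, let $q\ge1$ be the largest integer for which there are $w_i\in\mathcal O$ and $s_i\in S(w_i)$ such that

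$$s_1,\dots,s_q,\quad w_2-w_1,\dots,w_q-w_1 \tag{8}$$

are linearly independent. Clearly $q\le r$ and $2q-1\le d$.

*A bound on $q$.* Extend $s_i$ to a local section, and differentiate $\phi(s_i(w),w)\in L$ at $w_i$ in a direction $h$. This gives

$$\phi(s_i'(h),w_i)+(s_i\odot h,0)\in L .$$

Let $U=\operatorname{span}\{w_i-w_1\}$ and $\pi=\pi_{U,w_1}$. By (4), $\pi$ kills the first term, so $\pi(L)$ contains every $\Pi s_i\odot\Pi h$.

The vectors $\Pi s_i$ are independent in a space of dimension $d-q+1$. These matrices therefore span a space of dimension $q(d-q+1)-\binom q2$. In addition, $L\cap\ker\pi$ contains the $q$ independent vectors $\phi(s_i,w_i)$. Hence

$$\dim L\ge g(q):=q\big(d+\tfrac52-\tfrac32q\big)=N_q-q(q-1).$$

The function $g$ is concave and exceeds $d^2/8$ at both $d/4$ and $(d+1)/2$. So $q<d/4$. It remains to show that $r=q$.

*The space $R$ lies in the span $Y$ of (8).* Suppose not. Then on some open subset of $\mathcal O$ there is a section with $s(w)\notin Y$ and $w-w_1\notin Y$. By maximality of $q$, the vector $s(w)$ is a nonzero multiple of $w-w_1$ modulo $Y$.

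By (4), $\pi_{Y,w_1}(L)$ then contains $hh^T$ for all $h$ in an open subset of $Y^\perp$. These matrices span a space of dimension greater than $(d-2q+1)^2/2>d^2/8$. This is a contradiction, so $R\subset Y$ and $r\le2q-1$.

*Conclusion.* Suppose $r>q$. Choose $q+1$ independent vectors from spaces $S(w'_i)$ with $w_i'\in\mathcal O$, and extend them to local sections. Since $d-r\ge q$, an arbitrarily small perturbation of the points makes the $q$ differences $w'_i-w'_1$ independent modulo $R$. The sections stay independent and stay in $R$. This contradicts the maximality of $q$. □

**Theorem 4.4.** (Price and form of exact equations) *Let $n\ge d+2$, and let an algorithm with $m$ registers hold $k\ge1$ equations on $\Omega$. Put $\mu=m+1$ with an intercept and $\mu=m$ otherwise.*

*(a) We have $\mu\ge N_k$.*

*(b) Suppose $\mu\le d^2/8$. Let $Z$ be a regular prefix of $d+1$ linearly independent samples that has a continuation in $\Omega$. There is a subspace $R$, depending only on $Z$, whose dimension satisfies*

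$$r\le\frac{8\mu}{5d},\qquad N_r\le\mu+r(r-1),$$

*and which has the following property. For almost every continuation in $\Omega$, the affine tangent space of the output at $\hat w$ contains the flat*

$$\tau_R=\{w:s^T(Hw-b)=0\ \text{ for all }s\in R\}.$$

*In particular, if the output is a flat, its equations are weighted mean constraints with instruments in $R$.*

PROOF. A prefix $Z$ as in (b) exists, because $\Omega$ is open. View it as an invertible square matrix whose rows are the samples. The differential of $Z\mapsto Z^TZ$ is onto the symmetric matrices. Hence the differential of the prefix statistics $(H_Z,-b_Z)$ is onto $\mathcal Q$. With an intercept, its image is instead the hyperplane $\dot H_{11}=0$.

Let $L$ be the orthogonal complement of the image of $\ker d\Phi_{d+1}(Z)$ under this differential. Then $\dim L\le\mu$. With an intercept, we also have $(e_1e_1^T,0)\in L$. Since $\nabla\dot f(w)=\dot H_Zw-\dot b_Z$, Lemma 4.2 and (2) give

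$$H^{-1}\mathcal N\subset S(\hat w) \tag{9}$$

for every continuation in $\Omega$.

The solution $\hat w$ is a rational function of the continuation, and its image contains an open set. To see this, fix all samples but the last, and let $v$ be the gradient of their loss at a target $w$. If $v^{(1)}\ne0$, the last sample

$$x=v/v^{(1)},\qquad y=x^Tw+v^{(1)}$$

makes $\hat w=w$. It is admissible with an intercept as well.

It follows that $\hat w\in\mathcal O$ for almost every continuation. By (9), $\kappa\ge k$, and Lemma 4.3 gives (a).

For (b), (9) gives $\mathcal N\subset HR$ for almost every continuation in $\Omega$. The flat $\tau_R$ passes through $\hat w$ and has normal space $HR$, which proves the inclusion. The bounds on $r$ follow from Lemma 4.3, since $g(r)\ge5rd/8$ for $r<d/4$. □

If $\mu=o(d^2)$, then $N_r\le(1+o(1))\mu$. The weighted means that explain the output thus consist of essentially no more numbers than the algorithm stores. Their instruments cannot be adapted to later data.

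**Corollary 4.5.** (Uniqueness of the mean point) *Let $d\ge15$. If $\mu\le2d-2$, then $r=1$ in Theorem 4.4(b). With an intercept, $d$ is the least number of registers that can hold an equation. If $m=d$, the output is tangent at $\hat w$ to $\{w:w^T\bar x=\bar y\}$ on the streams covered by Theorem 4.4(b). If the output is a flat, it equals this hyperplane.*

PROOF. We have $2d-2\le d^2/8$. The function $g$ increases on $[1,d/4]$ and $g(2)=2d-1$, so $r=1$. The minimum of $d$ registers follows from Theorem 4.4(a) and Proposition 2.1.

Now let $m=d$ with an intercept, and write $R=\operatorname{span}\{s\}$. The space $L$ contains $\phi(s,w)$ for all $w\in\mathcal O$. These vectors span

$$\{(s\odot h,\alpha s):h\in\mathbb R^d,\ \alpha\in\mathbb R\},$$

which has dimension $d+1$ and therefore equals $L$. Since $(e_1e_1^T,0)\in L$, we get $s\odot h=e_1e_1^T$ for some $h$. This forces $s$ to be parallel to $e_1$. Finally, $He_1=n\bar x$ and $b_1=n\bar y$. □

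## 5. EXAMPLES AND EXTENSIONS

### 5.1 Curved and prescribed equations

Equations other than weighted means exist. Let $r$ be even. Let $J$ rotate $r/2$ disjoint coordinate planes by a right angle and vanish on the other coordinates. The solution satisfies

$$0=(Jw)^T(Hw-b)=\tfrac12w^T(HJ-JH)w-(Jw)^Tb .$$

This quadric is smooth at $\hat w$ whenever $J\hat w\ne0$. Its coefficients are additive over the stream and occupy $r^2/4+3r/2+r(d-r)$ registers. Its instrument $J\hat w$ varies with the continuation and spans an $r$-dimensional space.

For $r=2$ the cost is $2d$, so the threshold $2d-2$ in Corollary 4.5 is within one of the best possible. For even $d$ and $r=d$ the cost is $d^2/4+3d/2$. A restriction of order $d^2$ is therefore necessary in Theorem 4.4(b).

The freedom to choose the equation is essential. Suppose an algorithm must report the coordinate $\hat w^{(1)}$, and $n\ge2d+2$. By (9), $\phi(H^{-1}e_1,\hat w)\in L$. The pair $(H^{-1}e_1,\hat w)$ fills an open set as the continuation varies, so $L=\mathcal Q$. One prescribed coordinate thus costs all $d(d+3)/2$ registers, whereas one chosen equation costs $d+1$.

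### 5.2 Other losses and classification

Let $\rho$ be smooth, with $\rho''>0$ and $\rho'(0)=0$. Let $\hat w$ now minimize $\sum_i\rho(y_i-w^Tx_i)$, and let $\Omega$ consist of all streams whose features span $\mathbb R^d$.

**Theorem 5.1.** (Price for a general loss)

*(a) If $\rho$ is a polynomial of degree $p$ and $n\ge\binom{d+p}p$, the least number of registers that holds $k$ equations is*

$$\binom{d+p}p-\binom{d-k+p}p .$$

*(b) If $\rho$ is not a polynomial, holding one equation requires $m\ge\lfloor(n-1)/d\rfloor$.*

PROOF. We use a prefix $Z$ of length $t=n-1$ and two observations.

First, the last sample can move the minimizer to any $w$. Take $x=\nabla f_Z(w)/\rho'(1)$ and $y=w^Tx+1$.

Second, let $F$ be a smooth map from samples to $\mathbb R^N$ whose image lies in no affine hyperplane. Its directional derivatives span $\mathbb R^N$. For $t\ge N$, the map $Z\mapsto\sum_iF(x_i,y_i)$ is therefore a submersion on a nonempty open set. If also $t\ge d$, that set contains a regular prefix whose features span $\mathbb R^d$.

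(a) For the upper bound, store the coefficients of all monomials of the loss that involve one of the first $k$ variables. They determine the first $k$ partial derivatives. Setting these to zero gives $k$ equations, which are independent because the Hessian is positive definite.

For the lower bound, let $F(x,y)$ be $\rho(y-w^Tx)$, regarded as a polynomial in $w$ modulo constants. Differentiation in $y$ shows that these polynomials span all powers $(w^Tx)^i$ with $i\le p$. They therefore span the whole space, of dimension $\binom{d+p}p-1$. Since $F(0,0)=0$, the second observation applies.

At the resulting prefix, let $K=\{\dot f:\dot Z\in\ker d\Phi_t\}$. This space has codimension at most $m$. By Lemma 4.2 and the first observation, the gradients of its members span at most $d-k$ dimensions at every $w$.

Choose $w_0$ where this dimension is maximal. A basis of $K$ defines a map of constant rank near $w_0$. Some flat of dimension $d-k$ through $w_0$ is transverse to its level set, and so meets all nearby level sets. A member of $K$ that is constant on this flat is constant near $w_0$, hence everywhere. Restriction to the flat is thus injective on $K$ modulo constants. This gives $\dim K\le\binom{d-k+p}p-1$, as required.

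(b) Put $q=\lfloor(n-1)/d\rfloor$ and $w_j=je_1$ for $1\le j\le q$. We may assume $q\ge1$. Let $F(x,y)\in\mathbb R^{qd}$ list the gradients of the single-sample loss at these points. If its image lay in an affine hyperplane, there would be a nontrivial identity

$$\sum_j(c_j^Tx)\,\rho'(y-jx^{(1)})=0 .$$

The right side is zero because the left side vanishes at $x=0$.

Choose $i$ with $c_i\ne0$. Fix the other coordinates of $x$ so that $c_i^Tx=\alpha x^{(1)}+\beta$ is not identically zero. As in [6], apply the operator

$$\prod_{j\ne i}(\partial_{x^{(1)}}+j\partial_y)^2,$$

which removes every term except the $i$th. With $v=y-ix^{(1)}$, what remains is

$$\gamma(\alpha x^{(1)}+\beta)\rho^{(2q-1)}(v)+\gamma'\alpha\rho^{(2q-2)}(v)=0,\qquad\gamma\ne0 .$$

If $\alpha\ne0$, the coefficient of $x^{(1)}$ gives $\rho^{(2q-1)}=0$. If $\alpha=0$, the same conclusion is immediate. Either way $\rho$ is a polynomial, a contradiction.

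We may therefore choose a regular prefix at which $Z\mapsto(\nabla f_Z(w_j))_{j\le q}$ is a submersion. Move the minimizer to each $w_j$ in turn. Lemma 4.2 gives vectors $s_j\ne0$ such that $s_j^T\nabla\dot f(w_j)$ vanishes on $\ker d\Phi_t$. These $q$ functionals of $\dot Z$ are independent, so $m\ge q$. □

A single equation for a loss of degree $p$ costs $\binom{d+p-1}{p-1}$ registers. This is linear in $d$ only for $p=2$.

**Corollary 5.2.** (Logistic regression) *Suppose a register algorithm holds one equation for logistic regression on every stream with a unique minimizer. Then $m\ge\lfloor(n-1)/d\rfloor$.*

PROOF. Fix all labels to be $+1$, so that the single-sample gradient is $-x/(1+e^{w^Tx})$. Use the same points $w_j$. Consider a nontrivial identity

$$\sum_j\frac{c_j^Tx}{1+e^{jx^{(1)}}}=0,$$

and let $j$ be the largest index with $c_j\ne0$. For suitable values of the other coordinates, that term has a pole at the imaginary point $x^{(1)}=\mathrm i\pi/j$. No other term has a pole there, so no such identity exists.

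By analyticity, the required submersion holds at regular full-rank prefixes arbitrarily near zero. At such a prefix all $\nabla f_Z(w_j)$ are small. The single-sample gradient is a local diffeomorphism at $x=0$, so the last sample can cancel any one of them. The last paragraph of the proof of Theorem 5.1 now applies. □

## 6. CONCLUSION

We have determined the memory needed to confine the least squares solution by $k$ equations of the algorithm's own choice. The answer is $N_k$ registers, and the same constant governs the number of bits at high precision. Below a quadratic threshold, weighted means account for all linear constraints and, to first order, for all curved ones. The constraint used by CSGD is the unique cheapest of them.

These results also limit what exact constraints can do for optimization. With $O(d)$ registers only $O(1)$ dimensions can be removed. By eigenvalue interlacing, this cannot make the objective well conditioned when the Hessian has many small eigenvalues.

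The classification and the results for other losses are proved in the register model. Their analogues for bit algorithms remain open.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 1980.

[2] M. D. Atkinson. Primitive spaces of matrices of bounded rank II. *Journal of the Australian Mathematical Society, Series A*, 34, 1983.

[3] Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. *STOC*, 2004.

[4] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[5] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[6] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5(1), 1984.

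[7] B. O. Koopman. On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society*, 39, 1936.

[8] J. Lok and E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. arXiv:2309.04889, 2023.

[9] J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394, 2025.

[10] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *Journal of the ACM*, 40(5), 1993.

[11] Y. Mu, W. Ding, T. Zhou, and D. Tao. Constrained stochastic gradient descent for large-scale least squares problem. *KDD*, 2013.

[12] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[13] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218(2), 2008.

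[14] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
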